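\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\br}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{On the Efficiency of Greenkhorn: A Short Primal Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Ho and Jordan proved that Greenkhorn solves the optimal transport problem
on $n$ atoms to accuracy $\varepsilon$ in
$O(n^2\|C\|_\infty^2\log(n)\varepsilon^{-2})$ arithmetic operations. Their proof
and its successors bound an optimal dual solution and then show that the iterates
stay near it. We give a proof that needs neither step. We compare the current
iterate with a feasible plan obtained by resampling its row and column indices.
This bounds the sum of all future marginal divergences in terms of the present
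one, and the theorem follows by repeated halving. The algorithm is unchanged, and
the iteration bound is slightly stronger than the original.
\end{abstract}

\section{Introduction}
The optimal transport (OT) problem of Monge and Kantorovich asks for the cheapest
coupling of two probability distributions. Since the work of \citet{Cuturi}, a
standard way to approximate it has been to add an entropic penalty and solve the
resulting matrix scaling problem by Sinkhorn's algorithm. \citet{AWR} introduced
\emph{Greenkhorn}, which rescales only the worst row or column in each iteration,
and proved the bound $\widetilde O(n^2\varepsilon^{-3})$ for both methods.
\citet{DGK} lowered the bound for Sinkhorn to $\widetilde O(n^2\varepsilon^{-2})$.
The leading result of \citet[Theorems~3.7 and~3.8]{LHJ} is the same bound for
Greenkhorn, and it is the subject of this paper. Their results on accelerated
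methods are separate and are not treated here.

The difficulty is that a Greenkhorn iterate need not match either marginal, and
some of its scaling variables may be long out of date. \citet{LHJ} therefore
control the whole trajectory. They bound a suitably normalized dual optimum in
$\ell_\infty$, prove by induction that the distance to it never grows, derive a
quadratic recursion for the dual gap, and optimize a switch between two estimates.
\citet{KSP} and \citet{LYW} removed the dependence on the smallest marginal entry
for a different initialization, again by bounding the dual optimum and the dual
iterates. The recent analysis of a related coordinate method by \citet{LWKN} also
takes this route.

\paragraph{Contributions.} Let $K=\|C\|_\infty/\eta$, where $\eta$ is the
regularization parameter, and let $G_t$ be the Kullback--Leibler (KL) divergence
between the target marginals and those of the $t$-th iterate.
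\begin{enumerate}
\item We show that \emph{every} scaling of the matrix $e^{-C/\eta}$ is close in KL
divergence to a feasible plan when its marginals are close to the targets
(Lemma~\ref{lem:error}). The history of the algorithm plays no role. For
Greenkhorn this gives
\begin{equation}\label{eq:tail}
\sum_{t\ge s}G_t\le 2n\bigl(G_s+3K\sqrt{G_s}\bigr)\qquad\text{for all }s\ge0.
\end{equation}
\item We read off both theorems of \citet{LHJ} from Eq.~\eqref{eq:tail}. The
argument has no dual objective, no optimal scaling, no invariant on the scaling
variables and no switching strategy. The early iterations, in which the total mass
can be of order $n^2$, need no separate treatment.
\end{enumerate}
Besides textbook inequalities, we quote only the guarantee of the rounding
routine, and only in the final step.

The resampled plan is the \emph{shadow} of \citet[Definition~3.1 and
Lemma~3.2]{EN}, who used it to prove stability of regularized OT and convergence of
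Sinkhorn. The closest estimate to Lemma~\ref{lem:error} that we know is
\citet[Theorem~3.3]{GN}. It involves the marginal divergences in both directions
and the potentials of two optimal plans. Lemma~\ref{lem:error} involves only the
direction that Greenkhorn uses to select its updates. The oscillation bound in its
proof is standard \citep[e.g.,][Lemma~2.6]{LYW}. The one-step identity in
Lemma~\ref{lem:tail} is the Pythagorean identity for KL projections
\citep{Csiszar}, used for Greenkhorn by \citet{AWR} and \citet{KSP}. Our
contribution is Lemma~\ref{lem:error} and its use in place of all control of the
dual variables.

\paragraph{Organization.} Section~\ref{sec:setup} sets up the problem and proves
the estimate for scaled matrices. Section~\ref{sec:greenkhorn} applies it to
Greenkhorn, and Section~\ref{sec:conclusion} concludes.

\paragraph{Notation.} Throughout, $n\ge2$ and $\Delta^n$ is the probability
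simplex. Matrix norms are entrywise, and $r(A)=A\one_n$ and $c(A)=A^\top\one_n$.
For nonnegative scalars, vectors or matrices of the same shape, put
\[
\rho(x,y)=\sum_k\Bigl(y_k-x_k+x_k\log\frac{x_k}{y_k}\Bigr)\ge0,
\]
where the logarithmic term is $0$ if $x_k=0$. For probability distributions this is
the KL divergence, and we use two of its standard properties \citep{CT}.
\emph{Pinsker's inequality} states that $\|x-y\|_1\le\sqrt{2\rho(x,y)}$. The
\emph{data processing inequality} states that $\rho(x,y)$ does not increase when
the same Markov kernel is applied to $x$ and $y$. We also use H\"older's inequality
in the following form: if $P,Q$ are probability matrices and the entries of $M$ lie
in an interval of length $w$, then
\begin{equation}\label{eq:holder}
\langle M,P-Q\rangle\le\tfrac w2\|P-Q\|_1 .
\end{equation}

\section{Problem Setup}\label{sec:setup}

\subsection{Linear programming representation}
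For $r,c\in\Delta^n$, let $\Pi(r,c)=\{X\in\br_+^{n\times n}:r(X)=r,\ c(X)=c\}$.
Given a cost matrix $C\in\br_+^{n\times n}$, the OT problem is to minimize
$\langle C,X\rangle$ over $\Pi(r,c)$. Let $X^\star$ be a minimizer. We call
$\hat X\in\Pi(r,c)$ an \emph{$\varepsilon$-approximate transportation plan} if
$\langle C,\hat X-X^\star\rangle\le\varepsilon$. Every feasible plan qualifies when
$\varepsilon\ge\|C\|_\infty$, so we assume $0<\varepsilon\le\|C\|_\infty$.

\subsection{Entropic regularized OT and matrix scaling}
Fix $\eta>0$ and set $K=\|C\|_\infty/\eta$. Entropic regularized algorithms look
for a nearly feasible matrix among the scalings
\[
B(u,v)_{ij}=e^{u_i+v_j-C_{ij}/\eta},\qquad u,v\in\br^n .
\]
We measure the infeasibility of such a matrix $B$ in two ways:
\[
E(B)=\|r(B)-r\|_1+\|c(B)-c\|_1,\qquad G(B)=\rho(r,r(B))+\rho(c,c(B)).
\]
The stopping rule uses $E$ and the analysis uses $G$. They are related by
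\begin{equation}\label{eq:EG}
E(B)\le4\sqrt{G(B)}\qquad\text{whenever }G(B)\le1 .
\end{equation}
Indeed, $\log z\le z-1$ with $z=\sqrt{y/x}$ gives $\rho(x,y)\ge(\sqrt x-\sqrt y)^2$
for scalars. Hence the vectors $p=(r,c)$ and $q=(r(B),c(B))$ satisfy
$h:=\|\sqrt p-\sqrt q\|_2\le\sqrt{G(B)}\le1$. By Cauchy--Schwarz,
$E(B)\le h\|\sqrt p+\sqrt q\|_2\le h(2\sqrt2+h)\le4h$.

\subsection{Properties of scaled matrices}
The first lemma changes the marginals of a plan without increasing its mutual
information. It is the shadow construction of \citet{EN} for total variation.

\begin{lemma}\label{lem:shadow}
Let $a,b,r,c\in\Delta^n$ and $P\in\Pi(a,b)$. There is $Q\in\Pi(r,c)$ with
\[
\|P-Q\|_1\le\|a-r\|_1+\|b-c\|_1,\qquad \rho(Q,rc^\top)\le\rho(P,ab^\top).
\]
\end{lemma}
\begin{proof}
Draw $(i,j)$ from $P$. Keep $i$ with probability $\min\{1,r_i/a_i\}$, and otherwise
redraw it with weights proportional to $(r-a)_+$. The new index has law
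$\min\{a,r\}+(r-a)_+=r$, and a redraw has probability $\frac12\|a-r\|_1$. Using
independent randomness, treat $j$ in the same way with $b$ and $c$. Let $Q$ be the
law of the new pair. Then $\|P-Q\|_1$ is at most twice the probability that some
index is redrawn, which proves the first bound. The kernel that sends $P$ to $Q$
also sends $ab^\top$ to $rc^\top$, so data processing proves the second.
\end{proof}

The next lemma is the key estimate.

\begin{lemma}\label{lem:error}
Let $r,c\in\Delta^n$ be positive. For every $B=B(u,v)$ there is $Q\in\Pi(r,c)$ with
\[
\rho(Q,B)\le G(B)+3K\sqrt{G(B)} .
\]
\end{lemma}
\begin{proof}
For probability distributions $x,y$ and $m>0$ we have
$\rho(x,my)=\rho(x,y)+\rho(1,m)$. Dividing $B$ by $m=\|B\|_1$ therefore lowers
$\rho(Q,B)$ by $\rho(1,m)$ and lowers $G(B)$ by $2\rho(1,m)$. Since $B/m$ is again a
scaling, it suffices to treat $\|B\|_1=1$.

Put $a=r(B)$, $b=c(B)$ and
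\[
L_{ij}=\log\frac{B_{ij}}{a_ib_j}
=-\frac{C_{ij}}\eta-\log\sum_l e^{v_l-C_{il}/\eta}-\log\sum_k e^{u_k-C_{kj}/\eta}.
\]
The entries of $C/\eta$ lie in $[0,K]$, so each of the three terms varies by at most
$K$ as $(i,j)$ varies. Thus the entries of $L$ lie in an interval of length $3K$.

Take $Q$ from Lemma~\ref{lem:shadow} with $P=B$. Then
$\rho(Q,rc^\top)\le\rho(B,ab^\top)=\langle L,B\rangle$, and Pinsker's inequality gives
$\|B-Q\|_1\le\sqrt{2\rho(r,a)}+\sqrt{2\rho(c,b)}\le2\sqrt{G(B)}$. Averaging the identity
\[
\log\frac{Q_{ij}}{B_{ij}}
=\log\frac{r_i}{a_i}+\log\frac{c_j}{b_j}+\log\frac{Q_{ij}}{r_ic_j}-L_{ij}
\]
with respect to $Q$ and applying Eq.~\eqref{eq:holder}, we obtain
\[
\rho(Q,B)=G(B)+\rho(Q,rc^\top)-\langle L,Q\rangle
\le G(B)+\langle L,B-Q\rangle\le G(B)+3K\sqrt{G(B)}.\qedhere
\]
\end{proof}

\section{Greenkhorn}\label{sec:greenkhorn}
Algorithms~\ref{alg:gk} and~\ref{alg:ot} are those analyzed by \citet{LHJ}, with the
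same initialization and parameters. Each iterate $B^t$ has the form $B(u,v)$. We
write $E_t=E(B^t)$ and $G_t=G(B^t)$, and in the analysis we let the iteration
continue past its stopping time. The routine \textsc{Round} is
\citet[Algorithm~2]{AWR}. By their Lemma~7, it maps any $F\in\br_+^{n\times n}$ in
$O(n^2)$ operations to a matrix $\hat X\in\Pi(r,c)$ with
\begin{equation}\label{eq:round}
\|\hat X-F\|_1\le2\bigl(\|r(F)-r\|_1+\|c(F)-c\|_1\bigr).
\end{equation}

\begin{algorithm}[ht]
\caption{\textsc{Greenkhorn}$(C,\eta,r,c,\varepsilon')$, for positive $r,c\in\Delta^n$}
\label{alg:gk}
\begin{algorithmic}
\STATE Set $t=0$ and $B^0=B(0,0)$.
\WHILE{$E_t>\varepsilon'$}
\STATE Find the largest of the $2n$ numbers $\rho(r_i,r_i(B^t))$ and $\rho(c_j,c_j(B^t))$.
\STATE Form $B^{t+1}$ by rescaling that row or column to its target sum, and increase $t$ by one.
\ENDWHILE
\STATE \textbf{Output:} $B^t$.
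\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Approximating OT by Algorithm~\ref{alg:gk}}\label{alg:ot}
\begin{algorithmic}
\STATE \textbf{Input:} $\eta=\frac{\varepsilon}{4\log n}$ and $\varepsilon'=\frac{\varepsilon}{8\|C\|_\infty}$.
\STATE \textbf{Step 1:} Set $(\tilde r,\tilde c)=(1-\frac{\varepsilon'}8)(r,c)+\frac{\varepsilon'}{8n}(\one_n,\one_n)$.
\STATE \textbf{Step 2:} Set $\tilde X=\textsc{Greenkhorn}(C,\eta,\tilde r,\tilde c,\varepsilon'/2)$.
\STATE \textbf{Output:} $\hat X=\textsc{Round}(\tilde X,r,c)$.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity analysis---bounding the remaining divergence}
An update moves the iterate closer to all feasible plans by the same amount. We may
therefore choose a new reference plan whenever it is convenient.

\begin{lemma}\label{lem:tail}
The iterates of Algorithm~\ref{alg:gk} satisfy Eq.~\eqref{eq:tail}.
\end{lemma}
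\begin{proof}
Let $Q\in\Pi(r,c)$. If iteration $t$ rescales row $i$, then
\[
\rho(Q,B^t)-\rho(Q,B^{t+1})
=r_i(B^t)-r_i+\sum_jQ_{ij}\log\frac{r_i}{r_i(B^t)}
=\rho(r_i,r_i(B^t))\ge\frac{G_t}{2n},
\]
because the largest of $2n$ numbers is at least their mean. Columns are symmetric.
Summing over $t\ge s$ and using $\rho\ge0$ gives $\sum_{t\ge s}G_t\le2n\rho(Q,B^s)$.
Now choose $Q$ by applying Lemma~\ref{lem:error} to $B^s$.
\end{proof}

\subsection{Complexity analysis---bounding the number of iterations}

\begin{theorem}\label{thm:iter}
For every $\varepsilon'>0$, Algorithm~\ref{alg:gk} stops after at most
\[
\frac{104\,n\,(K+2\log n)}{\min\{\varepsilon',4\}}
\]
iterations.
\end{theorem}
\begin{proof}
Put $\sigma=\min\{\varepsilon'/4,1\}$. By Eq.~\eqref{eq:EG}, it suffices to reach
$G_t\le\sigma^2$.

Suppose that $G_s\le4\lambda^2$ for some $\lambda>0$. By Eq.~\eqref{eq:tail}, the
number of indices $t\ge s$ with $G_t>\lambda^2$ is at most
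$2n(4\lambda^2+6K\lambda)/\lambda^2$. Hence $G_t\le\lambda^2$ occurs within
$8n+12nK/\lambda$ further iterations. If $G_0\le(2^N\sigma)^2$, we apply this with
$\lambda=2^{N-1}\sigma,\dots,2\sigma,\sigma$ and reach $G_t\le\sigma^2$ at a time
\[
t\le8nN+\frac{24nK}\sigma .
\]

It remains to choose $N$. The entries of $B^0$ lie in $[e^{-K},1]$, so
$G_0\le2(n^2+K)\le4n^22^{K/2}$. We may thus take
$N=\lceil\log_2(2n/\sigma)+K/4\rceil$. Since $\sigma\le1$ and
$\log_2(1/\sigma)\le1/\sigma$, we have
$\sigma N\le3+\log_2n+K/4\le6\log n+K/4$. Therefore $t\le26n(K+2\log n)/\sigma$.
\end{proof}

\begin{remark}
The bound in \citet[Theorem~3.7]{LHJ} is $2+112nR/\varepsilon'$, where
$R=K+\log n-2\log\min_{i,j}\{r_i,c_j\}\ge K+3\log n$. Theorem~\ref{thm:iter} implies
it for all $\varepsilon'\le4$, and $4$ is the largest residual that a probability
matrix can have. Some cap on $\varepsilon'$ is necessary. Take $C=0$, uniform
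marginals and $\varepsilon'=n^2$. An iteration changes only $n$ entries of the
all-ones matrix $B^0$, so $E_t\ge2(n^2-tn-1)$. At least $n/2-1$ iterations are then
needed, whereas the uncapped bound is $2+336\log(n)/n$. The discrepancy arises
because their Lemma~3.6 applies \citet[Lemma~6]{AWR} without its hypothesis
$\rho\le1$.
\end{remark}

We can now prove the main theorem. The accuracy estimate follows the comparison in
\citet[Theorem~1]{AWR}. We include it because $\tilde X$ need not have unit mass.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:ot} returns an $\varepsilon$-approximate transportation plan in
\[
O\left(\frac{n^2\|C\|_\infty^2\log n}{\varepsilon^2}\right)
\]
arithmetic operations.
\end{theorem}
\begin{proof}
We have $K=4\|C\|_\infty\log(n)/\varepsilon\ge4\log n$, and Step~2 uses the tolerance
$\varepsilon/(16\|C\|_\infty)$. By Theorem~\ref{thm:iter}, it takes
$O(n\|C\|_\infty^2\log(n)\varepsilon^{-2})$ iterations. An iteration changes $n$
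entries, so the matrix, its marginals and the $2n$ scores can be updated in $O(n)$
operations. Initialization and rounding cost $O(n^2)$. This proves the operation count.

For the accuracy, let $E$ refer to the original marginals $r,c$. Step~1 moves each
marginal by at most $\varepsilon'/4$ in $\ell_1$, so $E(\tilde X)\le\varepsilon'$.
Put $P=\tilde X/\|\tilde X\|_1$. Then
$\|P-\tilde X\|_1=|\|\tilde X\|_1-1|\le E(\tilde X)/2\le\varepsilon'/2$. It follows
that $E(P)\le2\varepsilon'$ and, by Eq.~\eqref{eq:round}, that
$\|\hat X-P\|_1\le5\varepsilon'/2$. Lemma~\ref{lem:shadow} applied to $X^\star$ gives a
matrix $Y$ with the same marginals as $P$ and $\|Y-X^\star\|_1\le2\varepsilon'$.

Since $P=B(u,v)$ for some $u,v$, we have $C_{ij}=\eta(u_i+v_j-\log P_{ij})$. The terms
in $u$ and $v$ cancel against $P-Y$, and $\log P\le0$ entrywise. Thus
\[
\langle C,P-Y\rangle=\eta\langle\log P,Y-P\rangle\le-\eta\langle\log P,P\rangle
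\le\eta\log(n^2)=\frac\varepsilon2 .
\]
Applying Eq.~\eqref{eq:holder} to $\hat X-P$ and to $Y-X^\star$, we conclude that
\[
\langle C,\hat X-X^\star\rangle
\le\frac\varepsilon2+\frac{\|C\|_\infty}2\Bigl(\frac{5\varepsilon'}2+2\varepsilon'\Bigr)
=\frac{25\varepsilon}{32}<\varepsilon.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The $\widetilde O(n^2\varepsilon^{-2})$ bound for Greenkhorn follows from one estimate
that holds for every scaling of $e^{-C/\eta}$. The starting point enters only through
$\log G_0$, and Step~1 of Algorithm~\ref{alg:ot} is needed only to make the marginals
positive.

The argument also applies where bounds on the dual iterates are hard to obtain. For
$d\ge3$ marginals and partial updates, \citet{KSP} left explicit dual bounds open,
and their iteration count depends on them. In that setting, $L$ is a sum of $d+1$
terms that each vary by at most $K$, the shadow lies within $\sqrt{2dG}$ in $\ell_1$,
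and a greedy step gains at least $G/(dn)$. The proofs above then give
Eq.~\eqref{eq:tail} with $dn$ in place of $2n$ and $(d+1)\sqrt{d/2}$ in place of $3$,
so halving again yields an explicit iteration count.

\end{document}
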